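# A folk theorem for threats in the stable marriage problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Gale-Shapley algorithm no proposer ("boy") gains by lying. A lie can still serve as a threat, which shapes what the other boys do. We ask which matchings such threats can sustain as pure Nash equilibria, when information is complete and the "girls" are truthful.

Our main result is a folk theorem for this one-shot game. Take n boys and n girls, and let k = ⌊√n / ln⁵ n⌋. Suppose that the girls' lists are independent and uniformly random, and that no girl is among the top k choices of more than 2k boys. Then, with high probability, *every* perfect matching which gives each boy one of his top k choices is an equilibrium outcome, unless some boy prefers to his partner a girl who ranks him first. Only three entries of each submitted list are needed.

When both sides have uniformly random lists, this yields (n!)^{1/2−o(1)} equilibrium outcomes at least, and the statement fails once k/√n → ∞. These markets also have equilibria in which almost everyone gets a partner of rank proportional to n. The proofs rest on an exact description of the equilibrium outcomes of an arbitrary balanced market. It also shows that recognizing them is NP-complete, even for matchings with two blocking pairs.

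## 1. OVERVIEW AND MOTIVATION

*Introduction*

A market consists of a set **B** of n boys and a set **G** of n girls. Each has a strict, complete preference list over the other side, and all lists are commonly known. The game is played as follows:

- Each boy submits an ordering of the girls, true or not.
- An uncoupled boy proposes to the next girl in his submitted ordering.
- Each girl keeps the best proposer so far, according to her true list.

A boy judges the final matching by his true ranking of his partner. All matchings in this paper are perfect.

**Example 1.1 (a threat which works)**

| Boy | True list | Girl | True list |
|---|---|---|---|
| b1 | g1, g2, g3 | g1 | b3, b2, b1 |
| b2 | g1, g2, g3 | g2 | b1, b2, b3 |
| b3 | g3, g1, g2 | g3 | b1, b3, b2 |

Truthful play gives g1 to b2. Now let b1 submit (g1, g3, g2), let b2 put g2 first, and let b3 be truthful. The outcome is b1-g1, b2-g2, b3-g3. It is blocked by b2 and g1. But if b2 goes for g1, then b1 moves to g3, the ousted b3 moves to g1, and b2 is thrown out again. So this is an equilibrium, and b1 gets his first choice. ∎

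**Definition 1.2 (enforceable and admissible matchings)**
A matching μ is *enforceable* if it is the outcome of a pure Nash equilibrium of this game. A boy b *covets* a girl if he truly prefers her to μ(b). The matching is *admissible* if no boy covets a girl who ranks him first. ∎

*Discussion*: An enforceable matching is admissible, because a boy can always secure a girl who ranks him first. We show that, over a wide range, nothing else is required.

*Prior works*

The algorithm comes from [1 - College admissions and the stability of marriage, D. Gale, L. S. Shapley, 1962]. Truthfulness is a dominant strategy for the boys by [2 - Machiavelli and the Gale-Shapley algorithm, L. E. Dubins, D. A. Freedman, 1981]. When it is the girls who strategize against truthful boys, equilibrium outcomes are stable [3 - Misrepresentation and stability in the marriage problem, A. E. Roth, 1984].

Our starting point is [4 - Strategic play in stable marriage problem, M. Digulescu, arXiv:1608.07575, 2016], which asks what boys can obtain through threats. We borrow two ideas from it. One is revenge through a chain of rejections (its Definition 3.8). The other is a fallback matching which no outsider can veto (its Lemma 4.23). That paper gives a super-exponential search for threat strategies, which may miss some.

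The closest result on our game is in [5 - Constrained school choice, G. Haeringer, F. Klijn, 2009]. Equilibrium outcomes are stable for all preferences of the proposers exactly when the other side's lists satisfy an acyclicity condition. Particular unstable equilibria which improve on Gale-Shapley appear in [6 - On the existence of a strictly strong Nash equilibrium under the student-optimal deferred acceptance algorithm, K. Bando, 2014] and [7 - What you don't know can help you in school assignment, U. Dur, T. Morrill, 2020]. These works do not describe the whole set of outcomes, and we know of no earlier folk theorem for this game.

The options of one boy against *given* lists are described in [8 - Strategyproofness-exposing mechanism descriptions, Y. A. Gonczarowski, O. Heffetz, C. Thomas, 2023]. Our Theorem 2.4 is close in spirit, but the lists must now be found, and must work against all boys at once. Its trades are modeled on the rotations of [9 - The complexity of counting stable marriages, R. W. Irving, P. Leather, 1986].

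For uniformly random lists, [10 - The average number of stable matchings, B. Pittel, 1989] shows that the expected number of stable matchings is of order n ln n. It also shows that, with high probability, the boys' average rank lies between about ln n and about n / ln n in all of them.

*Overview of this paper*

Section 2 characterizes enforceable matchings. Section 3 proves the folk theorem, Theorem 3.1, by constructing the threats. Section 4 treats uniformly random markets: it counts outcomes, shows that the exponent 1/2 cannot be raised, and builds very bad equilibria. Section 5 proves NP-completeness.

*Motivation*

Folk theorems usually need repetition or binding contracts, so that a deviator can be identified and punished. Here each boy submits one list, once, and the algorithm itself delivers the punishment. Independent random lists for the girls are also what results when one-seat schools rank applicants by separate lotteries.

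## 2. PRELIMINARIES

For a profile Q of submitted lists, GS(Q) denotes the outcome. A matching is *Q-stable* if it has no blocking pair with respect to Q and the girls' lists. For a girl g, the symbols >_g and ≥_g refer to her preference. We write ℓ = ln n and assume n large in all asymptotic statements. "With high probability" (whp) means with probability tending to 1. We use Chernoff's bounds freely, also for sampling without replacement.

**Lemma 2.1 (classical facts)**

- **(F1)** GS(Q) is Q-stable. Among Q-stable matchings it is best for every boy according to Q, and worst for every girl [1, 11].
- **(F2)** Whatever the others submit, no list gives a boy a better partner than his true list does [2].
- **(F3)** Let M and N be Q-stable. Giving each girl the better of her two partners yields a Q-stable matching M∨N. Giving each the worse yields a Q-stable matching M∧N. This is Conway's theorem; see [11 - The Stable Marriage Problem: Structure and Algorithms, D. Gusfield, R. W. Irving, 1989]. ∎

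**Definition 2.2 (schedules, trades and pasts)**
A *schedule* for μ is a sequence of matchings μ = M_0, M_1, …, M_t along which no girl ever gets a worse partner. *Trade* i involves the set T_i of girls whose partner changes from M_{i−1} to M_i, together with their partners.

Each girl has a *past*, which is a set of boys. Initially P_0(g) = {μ(g)}. For g ∈ T_i, the set P_i(g) is the union of the sets P_{i−1}(h) over h ∈ T_i. For other girls, P_i(g) = P_{i−1}(g). ∎

**Definition 2.3 (deterrent schedule)**
A schedule is *deterrent* if, whenever a boy c covets a girl g in μ, there is an i ≥ 0 with M_i(g) >_g c and c ∉ P_i(g). ∎

*Discussion*: The girl must get out of c's reach, through trades which do not depend on c's cooperation.

**Theorem 2.4 (characterization)**
A matching μ is enforceable iff it has a deterrent schedule. Given such a schedule, the following is an equilibrium with outcome μ: each boy lists his successive partners in the schedule, followed by the other girls in any order.

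*Proof*: Suppose a deterrent schedule is given. A girl never returns to a boy she gave up, so the stated profile Q is well defined. Its first entries form μ, hence GS(Q) = μ.

Fix a boy c. Call a trade *clean* if c is not in the past it creates. Pasts only grow, so each girl's clean trades precede her other trades. The same holds for each boy, since two consecutive trades of his share a girl. We can therefore perform just the clean trades, and obtain a matching N. It has three properties:

- N(c) = μ(c), because no trade involving the girl μ(c) is clean.
- If c covets g, then N(g) >_g c, by Definition 2.3.
- If a girl precedes N(d) in the list of a boy d ≠ c, then she gave up d in a clean trade. So she prefers her partner in N to d, and she is not μ(c).

Thus N is stable for the profile in which c is truthful and the others follow Q. By (F1), the outcome of that profile gives each d ≠ c either N(d) or an earlier girl of his list. None of these girls is μ(c), so she goes to c. By (F2), c has no profitable deviation.

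Conversely, let Q be an equilibrium with outcome μ. Take a maximal chain μ = M_0, …, M_t of Q-stable matchings, increasing for the girls. By (F1) and (F3) it runs from the girls' worst Q-stable matching to their best. We show that it is deterrent.

Fix c, and let N′ be the outcome when c alone switches to his true list. By (F2) and the equilibrium condition, N′(c) = μ(c). By stability, every girl coveted by c prefers her partner in N′ to him.

Let Q′ be Q with μ(c) moved to the top of c's list. Both μ and N′ are Q′-stable, hence so is N = μ∨N′. A pair blocking N under Q would have to contain c, and would then block μ as well. So N is Q-stable, N(c) = μ(c), and N(g) >_g c whenever c covets g.

By maximality of the chain, (M_{i−1}∨N)∧M_i equals M_i or M_{i−1}. In the first case N(g) ≥_g M_i(g) for all g ∈ T_i, and we call trade i *completed*. In the second case M_{i−1}(g) ≥_g N(g) for all g ∈ T_i.

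It follows that an earlier trade sharing a girl with a completed trade is completed, and that no completed trade involves the girl μ(c). By induction, c is not in the past created by any completed trade.

Now let c covet g, and take the first i with M_i(g) ≥_g N(g). Either i = 0, or trade i involves g and is completed. In both cases M_i(g) >_g c and c ∉ P_i(g). ∎

*Discussion*: The first half of the proof never uses the arbitrary tails of the lists. They can be dropped if short lists are allowed.

**Corollary 2.5 (distinct guards)**
If μ is enforceable, there is a matching in which every girl prefers her partner to all the boys who covet her in μ.

*Proof*: Take M_t. ∎

We also need a form of Hall's theorem which holds for all subgraphs at once.

**Lemma 2.6 (robust perfect matchings)**
Let n^{1/3} ≤ D ≤ n. Join each agent on one side to an independent, uniformly random set of D agents on the other side. Whp, every induced subgraph with equal sides and minimum degree at least ℓ² has a perfect matching.

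*Proof*: Put s = ⌈3nℓ/D⌉. The probability that some two sets of size s, on opposite sides, span no edge is at most n^{2s} exp(−s²D/n) ≤ n^{−s}.

Two sets of size t ≤ s span at most 4tℓ edges in expectation. The probability that some such pair spans tℓ² edges or more is at most Σ_t n^{2t}(4e/ℓ)^{tℓ²} = o(1).

Assume that neither event occurs. If a subgraph with sides X, Y has no perfect matching, Hall's theorem gives X′ ⊆ X and Y′ ⊆ Y with no edge between them and |X′| + |Y′| = |X| + 1. One of these, say X′, has size t with 1 ≤ t < s. It sends at least tℓ² edges into Y∖Y′, which has size t − 1. This is a contradiction. ∎

## 3. MAIN RESULT AND ALGORITHM

Let k = ⌊√n/ℓ⁵⌋.

**Theorem 3.1 (folk theorem)**
Fix true lists for the boys such that no girl is among the top k choices of more than 2k boys. Draw the girls' lists independently and uniformly at random. Whp, the following holds simultaneously for all matchings μ which give each boy one of his top k choices:

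**μ is enforceable iff μ is admissible.**

Moreover, the equilibrium can be chosen so that everything after the third entry of each list is arbitrary.

*Discussion*: The matching may be chosen after seeing all the lists. There can be n^{Ω(n)} candidates, too many for a direct union bound. We instead isolate properties of the girls' lists alone, and then build a schedule for any admissible μ.

Set

K = 2k,  λ = ⌈ℓ³⌉,  D = ⌈√n·ℓ⌉.

We will use the estimates

KDλ = O(n/ℓ),  K²λ²/n = O(ℓ⁻⁴),  D/(Kλ) = Θ(ℓ³).

**Definition 3.2 (suitors, bands and types of girls)**
A boy is a *suitor* of each of his top k girls. Two boys are *rivals* if they are suitors of a common girl. A girl's *upper band* consists of the boys in positions 1, …, D of her list. Her *lower band* consists of positions D+1, …, 2D. A girl is:

- *critical*, if she has a suitor in her top λ;
- *sensitive*, if she is not critical but has a suitor in her top 2D;
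- *ordinary*, otherwise.

The *reserve* of a sensitive girl consists of those boys in her top λ who are neither in the top λ of another non-ordinary girl, nor suitors of a critical girl. ∎

*Discussion*: Reserves are pairwise disjoint. For the matchings of Theorem 3.1, a girl's partner and all boys who covet her are among her suitors.

**Lemma 3.3 (typical lists)**
Whp all of the following hold.

- **(a)** At most 2Kλ girls are critical, and at most 4KD are non-ordinary.
- **(b)** Critical girls have distinct first choices. If the first choice of a critical girl is a suitor of another critical girl h, then he is not in the top 2D of h.
- **(c)** Every reserve has at least λ/2 boys. Each band of each girl contains at most D/4 boys who belong to reserves.
- **(d)** No girl has more than ℓ rivals of any one boy in her top λ.
- **(e)** Every boy is in the upper band of at least D/2 ordinary girls, and in the lower band of at least D/2 ordinary girls.
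- **(f)** The conclusion of Lemma 2.6 holds for the graph of upper bands and for the graph of lower bands.

*Proof*: (a) Independently of the others, a girl is critical with probability at most Kλ/n, and non-ordinary with probability at most 2KD/n. By Chernoff's bound, (a) fails with probability n^{−ω(1)}.

(b) Fix a boy d. The probability that a given girl is critical and ranks d first is 1/n if d is her suitor, and at most Kλ/n² otherwise. Summed over all girls, this is at most 2Kλ/n. So the expected number of pairs of critical girls with a common first choice is at most n(2Kλ/n)² = o(1).

If d is a suitor of h, the probability that h is critical and has d in her top 2D is at most

λ/n + (2D/n)·Kλ/(n−1) ≤ 2λ/n.

There are nk such pairs (d, h), and different girls are independent. The expected number of violations of the second statement is thus at most nk·(2Kλ/n)·(2λ/n) = o(1).

(c) Fix g. Let S be the set of boys who are in the top λ of a non-ordinary girl other than g, or are suitors of a critical girl other than g. This set is independent of g's list. By (a), except with probability n^{−ω(1)}, its size is at most 4KDλ + 2K²λ = O(n/ℓ).

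Given this, the probability that S contains half of g's top λ is at most 2^λ·O(1/ℓ)^{λ/2} = n^{−ω(1)}. Likewise S contains fewer than D/8 boys of each of her bands, except with probability n^{−ω(1)}. Every boy in a reserve lies in S or in g's top λ. A union bound over g proves (c).

(d) A boy has at most K² rivals. For a given boy and girl, the failure probability is at most (λK²/n)^ℓ = n^{−ω(1)}.

(e) If b is not a suitor of g, then g is ordinary and has b in a given band with probability (1−o(1))D/n. There are n − k such girls, and they are independent. Apply Chernoff's bound.

(f) Each band is a uniformly random set of D boys. ∎

**Lemma 3.4 (evenly spread colorings)**
Consider a graph with at most n vertices and maximum degree at most Δ = 3Kλ. Let at most 4n sets of vertices be given, each of size at least D/2. There is a proper coloring with q = 10Δ colors in which each given set contains at least 2ℓ² vertices of every color.

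*Proof*: Visit the vertices in a fixed order. Each picks an independent, uniformly random color, and keeps it unless an earlier neighbor picked the same one. The kept colors form a proper partial coloring, which extends greedily because q > Δ.

Fix a given set S and a color i. Let w(v) be the number of neighbors of v in S. The number of members of S with a neighbor which picks i is at most the sum of w(v) over the vertices v which pick i. This is a sum of independent terms bounded by Δ, with mean at most |S|/10. It exceeds |S|/2 with probability exp(−Ω(D/Δ)).

Otherwise, at least |S|/2 members of S reach their turn with no earlier neighbor having picked i. Each of them then picks and keeps i with a fresh probability 1/q. The probability that there are this many such members, yet fewer than |S|/(4q) keep i, is exp(−Ω(D/q)).

Since D/Δ and D/q are Θ(ℓ³), a union bound over all S and i finishes the proof. ∎

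Now assume the conclusions of Lemma 3.3. Let μ be any admissible matching which gives each boy one of his top k choices. If a critical girl is not matched with her first choice, we call that boy her *key*. By (b), no boy is the key of two girls. By definition, no key belongs to a reserve.

**Algorithm 3.5 (building the threats)**

**Step 1 (blocks).** Cover the sensitive girls by disjoint sequences g_1, …, g_r with r ≤ 2ℓ, such that:

- g_1, …, g_{r−1} are sensitive and g_r is ordinary;
- μ(g_{j+1}) is in the reserve of g_j, for each j < r;
- no two of the boys μ(g_1), …, μ(g_r) are rivals.

Add a one-term sequence for each remaining ordinary girl, and for each critical girl whose partner is a key. A sequence together with its girls' partners is a *block*. Its *head* is the boy μ(g_1) and its *tail* is the girl g_r.

**Step 2 (classes).** Say that two blocks *conflict* in any of these cases:

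- (i) a boy of one is a suitor of a girl of the other;
- (ii) both heads are keys;
- (iii) the head of one is the key of a girl g, and the other contains a suitor of g.

Partition the blocks into conflict-free *classes* such that, for each class and for each of the two bands:

- every girl of the market has at least 2ℓ² heads of the class in that band;
- every boy of the market lies in that band for at least 2ℓ² ordinary tails of the class.

**Step 3 (first trades).** Make one trade in each class. In each block, g_j takes μ(g_{j+1}) for j < r. The heads of the class are redistributed so that each tail gets a boy from her lower band.

**Step 4 (second trades).** For each critical girl g who has a key d, make one trade between g and the ordinary tails of the class containing d. Girl g takes d, and each of these tails gets a boy from her upper band.

*Proof of Theorem 3.1*: We show that each step can be carried out, and that the resulting schedule is deterrent.

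*Step 1.* Draw an arc from each sensitive girl to the partner of every boy in her reserve. No arc enters a critical girl, since her partner is her suitor. Reserves are disjoint, so all in-degrees are at most 1 and the directed cycles are vertex-disjoint. Delete one arc from each cycle. What remains is a forest, in which every sensitive girl has at least λ/2 − 1 children.

Process the sensitive girls, ancestors before descendants. If a girl is not yet covered, start a sequence at her. None of her descendants is covered at that moment.

While the current girl is sensitive, call a child *eligible* if the child's partner is not a rival of the partner of any girl in the sequence so far. Move to an eligible child with the smallest subtree. As long as the sequence has at most 2ℓ terms, (d) leaves at least λ/2 − 1 − 2ℓ² ≥ 2 eligible children. So the subtree at least halves with each move. The sequence therefore reaches an ordinary girl within 1 + log₂ n ≤ 2ℓ terms.

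Three facts about the blocks will be used. Every ordinary girl is a tail. Every key is a head. No girl has a suitor in her own block except her partner, since such a suitor would be her partner's rival.

*Step 2.* A block has at most 4ℓK conflicts of type (i), at most 2Kλ of type (ii), and at most K + 2ℓK of type (iii). The total is at most 3Kλ.

A boy who is not a head belongs to a reserve or is the partner of a critical girl. By (a) and (c), each band of each girl contains at least 3D/4 − 2Kλ ≥ D/2 heads. By (e), each boy lies in a given band of at least D/2 ordinary tails. This gives 4n sets of blocks, and Lemma 3.4 yields the classes.

*Step 3.* In each class, the lower-band graph between tails and heads has minimum degree at least 2ℓ². By (f) it has a perfect matching. Every girl of the class strictly improves:

- A sensitive girl gets a boy from her top λ, where she has no suitor.
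- An ordinary girl gets a boy from her top 2D, where she has no suitor.
- A critical tail was holding the key of another girl. By (b), that boy is outside her top 2D.

After this trade, the past of each girl in the class is the set of boys of the class. By (i), it contains no suitor of hers except her partner in μ, who does not covet her. Sensitive and ordinary girls now hold boys whom they prefer to all their suitors. So Definition 2.3 is satisfied for all of them.

*Step 4.* Let g have key d, and let C be the class containing d. By (ii), d is the only key in C. A critical tail lies in a block only if her partner is a key. So the only possible critical tail in C is μ(d), and she is not g. If μ(d) is critical, she gave up d in Step 3. In every case, d is now held by an ordinary tail of C.

Consider the boys now held by the ordinary tails of C. Remove d, and add the current partner of g. The resulting set has one boy for each ordinary tail, and it misses at most two heads of C. By Step 2, the upper-band graph between these tails and this set has minimum degree at least 2ℓ² − 2. By (f) it has a perfect matching.

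Each tail moves from her lower band to her upper band, and g moves to her first choice. So this is a valid trade. Different keys lie in different classes, so the trades of Step 4 involve disjoint sets of girls.

After her trade, the past of g is the union of two sets. The first is her past after Step 3, which contains no suitor of hers except μ(g). The second is the set of boys of C. By (iii), the suitors of g in C can only lie in the block headed by d. The other boys of that block belong to reserves, so they are not suitors of g. Finally, **d does not covet g, because μ is admissible**.

Thus g holds her first choice, and nobody who covets her is in her past. A critical girl without a key already holds her first choice in μ, so she satisfies Definition 2.3 with i = 0.

The schedule is therefore deterrent, and Theorem 2.4 shows that μ is enforceable. Each boy takes part in at most two trades, so he has at most three successive partners. The converse, that enforceable matchings are admissible, was noted after Definition 1.2. ∎

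*Complexity analysis*: The algorithm uses one forest traversal, one random coloring which succeeds whp, and O(n) bipartite matchings. It finds the equilibrium in randomized polynomial time.

## 4. UNIFORM MARKETS AND THE LIMITS OF THE THEOREM

In this section all 2n lists are independent and uniformly random. The hypothesis of Theorem 3.1 on the boys' lists then holds whp, by Chernoff's bound.

Let n^{1/3} ≤ m ≤ n^{2/3}. Call a boy *lucky* if one of his top 2m girls ranks him first. Assign to each lucky boy the best such girl, and call her *taken*. These girls are distinct. Let Γ be the graph which joins each unlucky boy to the untaken girls in positions m+1, …, 2m of his list. Any perfect matching of Γ, together with the lucky boys' couples, is an admissible matching in which all boys have rank at most 2m.

**Lemma 4.1 (supply of admissible matchings)**
Whp there are at most 4m lucky boys, Γ has minimum degree at least m/2, and the conclusion of Lemma 2.6 holds for Γ.

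*Proof*: Condition on the girls' lists. Whp no boy is the first choice of more than ℓ girls. The boys are lucky independently, with probabilities summing to at most 2m. So at most 4m are lucky, except with probability e^{−Ω(m)}.

The set of girls taken by other boys is independent of b's list. If it has size at most 4m, it covers half of his positions m+1, …, 2m with probability at most 2^m(4m/n)^{m/2}.

Fix a girl g. Each boy other than her first choice is unlucky and has g in these positions with probability (1−o(1))m/n, independently of the other boys. Chernoff's bound and a union bound give the minimum degree. Finally, Γ is an induced subgraph of a graph to which Lemma 2.6 applies. ∎

**Corollary 4.2 (how much can be enforced)**
Whp, at least (n!)^{1/2−o(1)} matchings are enforceable. Also whp, for each boy outside a set of at most √n boys, some equilibrium gives him his first choice.

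*Proof*: Take m = ⌊k/2⌋, so that Theorem 3.1 applies to all the matchings above.

Partition each side of Γ uniformly at random into q = ⌊m/ℓ³⌋ numbered parts, with the same nearly equal part sizes on both sides. With probability at least 1/2, every vertex has ℓ² neighbors in the part with its own number. In that case some perfect matching of Γ respects the partitions. A fixed perfect matching respects them with probability q^{−(1−o(1))n}. So Γ has at least q^{(1−o(1))n} = (n!)^{1/2−o(1)} perfect matchings.

The expected number of boys who are lucky, or whose first choice is taken, is O(m) = o(√n). Match any other boy with his first choice and delete both from Γ. The minimum degree drops by at most one, so the matching can be completed. The result is admissible. ∎

**Theorem 4.3 (the exponent 1/2 is optimal)**
If k′/√n → ∞, then whp some admissible matching gives each boy one of his top k′ choices and is not enforceable.

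*Proof*: Choose m ≤ min(k′/2, n^{2/3}) with m/√n → ∞. Call two girls *twins* if they have the same first choice, he is the first choice of no third girl, and the second choice of each is the second choice of no other girl.

The expected number of pairs of twins is (1+o(1))n/(2e³). Changing one girl's list changes this number by O(1). By the bounded differences inequality, there are whp at least n/100 pairs. Condition on girls' lists with this property, and with no boy ranked first more than ℓ times.

Consider twins g, g′ with second choices c, c′. With probability (1−o(1))m²/n², both boys are unlucky, g is in the top m of c, and g′ is in the top m of c′. These events are independent for different pairs of twins. Since m²/n → ∞, whp one of them occurs.

Take a matching supplied by Lemma 4.1. In it c covets g and c′ covets g′. In the matching of Corollary 2.5, both girls would then have to hold their common first choice, which is impossible. ∎

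Beyond √n, admissibility no longer suffices. Still, equilibria reach much further than stable matchings do.

**Theorem 4.4 (equilibria which are bad for almost everyone)**
For every ε > 0 there is γ > 0 such that whp some enforceable matching has at least (1−ε)n couples of the following kind: the boy ranks the girl outside his top γn, and the girl ranks the boy among her last εn. Only the first two entries of each submitted list matter.

We use two facts about the assignment problem with independent uniform costs in [0,1].

- Whp the optimal assignment costs at most 2. This follows from the limit π²/6 in [12 - The ζ(2) limit in the random assignment problem, D. Aldous, 2001] and the concentration in [13 - Concentration of measure and isoperimetric inequalities in product spaces, M. Talagrand, 1995].
- Whp all its edges cost O(ℓ/n) [14 - The probabilistic relationship between the assignment and asymmetric traveling salesman problems, A. Frieze, G. Sorkin, 2007].

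*Proof*: Assume ε < 1. Generate the lists from independent uniform costs, x(b,g) for the boy and y(b,g) for the girl, lower being better. We first build a fallback matching ν which is excellent for the girls, and then a matching μ one trade away from it for each girl.

*The fallback matching.* Put a = n^{−2/3}. Call a pair *near* if y ≤ ℓ²/n, and *far* otherwise. Call a near pair *close* if also x ≤ a. Whp each agent is in at most 2ℓ² near pairs and there are at most √n close pairs. Whp the close pairs are disjoint, since O(n^{−1/3}ℓ⁴) overlaps are expected. Marry the close pairs in both μ and ν, and condition on the set of close pairs.

Among the remaining agents, the costs y are independent and identically distributed, with constant density 1−o(1) on [0, ℓ²/n]. Apply the two facts above after transforming these costs to uniform ones. Whp the remaining agents have a matching of near pairs with total y-cost at most 3. Complete ν with the cheapest such matching.

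Call (b,g) a *claim* if b ≥_g ν(g). All claims are near pairs. Whp there are at most Cn claims, for an absolute constant C. To see this, let Z_g be the largest j such that g's j-th smallest cost is below j/(2n), or 0 if there is none. The number of claims at g is at most 2n·y(ν(g),g) + Z_g. The variables Z_g are independent, with Pr(Z_g = j) ≤ (√e/2)^j, so whp their sum is O(n).

For a boy b in no close pair, let f_b be the least x-cost of a claim at b. Then f_b > a. Fix δ > 0, small in terms of ε and C. Call b *poor* if f_b < δ, and *rich* otherwise. Each claim has x-cost below δ with probability at most δ, close pairs excepted. So whp at most 2Cδn boys are poor.

Condition on the set of near pairs and all their costs. The costs of far pairs are still independent, with x uniform on [0,1] and y uniform on (ℓ²/n, 1]. Call a far pair (b,g) *good* if x(b,g) < min(f_b, δ), and *harmless* if x(b,g) > δ.

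*Triples.* For each poor boy b in turn, we find unused rich boys b′, b″ and set

μ(b) = ν(b′),  μ(b′) = ν(b″),  μ(b″) = ν(b).

We require these three pairs to be good, and the pairs (b, ν(b″)), (b′, ν(b)), (b″, ν(b′)) to be harmless.

At least n/2 rich boys u are unused. Expose the pairs (b, ν(u)) and (u, ν(b)). Both are far for all but 4ℓ² choices of u. Each such u meets the two conditions linking b′ to b with probability at least a(1−δ). He meets those linking b″ to b with probability δ(1−δ). Except with probability n^{−ω(1)}, we find a boy b′ and at least δn/4 candidates for b″.

Now expose the two cross pairs between b′ and each candidate. All but 4ℓ² candidates succeed independently with probability δ(1−δ). So one succeeds, except with probability n^{−ω(1)}. After this, cross pairs among the unused boys are still unexposed. If an odd number of boys remains at the end, treat one more rich boy in the same way.

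*Swaps.* At least (1−ε)n rich boys remain. Split them into two equal halves. Join u in one half to v in the other if both (u, ν(v)) and (v, ν(u)) are far, with δ/2 < x < δ and y > 1 − ε/2.

Apart from at most 4ℓ² excluded edges at each vertex, the edges appear independently with probability bounded away from zero. Whp all degrees are Ω(n), and any two sets of size ⌈ℓ³⌉ in opposite halves span an edge. Hall's theorem gives a perfect matching. For each of its edges uv, set μ(u) = ν(v) and μ(v) = ν(u). Whp all these couples have the stated ranks, with γ = δ/3.

*Deterrence.* Make one trade for each triple and each swap, returning its girls to ν. They improve, since they move from far pairs to near ones.

Suppose c covets g. If c is in a close pair, then x(c,g) < a and (c,g) is not close, so it is far. Otherwise x(c,g) < min(f_c, δ). In both cases (c,g) is not a claim, so ν(g) >_g c.

Also, c is not in the triple or swap of g. Indeed, he covets neither μ(c), nor ν(c), nor a girl with whom he forms a harmless pair. So c never enters g's past. The schedule is deterrent, and each boy trades at most once. Theorem 2.4 finishes the proof. ∎

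*Discussion*: By [10], the boys' average rank is O(n / ln n) in every stable matching. In these equilibria it has order n, as in a random matching, and the girls gain nothing from the boys' loss.

## 5. ARBITRARY MARKETS

The simple test of Theorem 3.1 depends on randomness. In the worst case, two blocking pairs already make the question hard.

**Theorem 5.1 (recognizing enforceable matchings)**
Deciding whether a given matching is enforceable is NP-complete, even if it has exactly two blocking pairs. It takes polynomial time if all blocking pairs contain the same boy.

*Proof*: An equilibrium profile is a certificate. By (F2), it can be checked with n + 1 runs of Gale-Shapley.

For hardness, recall that it is NP-complete to decide whether a digraph has vertex-disjoint paths from s_1 to t_1 and from s_2 to t_2 [15 - The directed subgraph homeomorphism problem, S. Fortune, J. Hopcroft, J. Wyllie, 1980]. Delete the arcs entering s_i or leaving t_i, and merge s_i and t_i into one vertex u_i. Then subdivide every arc. The question becomes whether there are vertex-disjoint cycles through u_1 and u_2.

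Create a couple b_v-g_v of μ for each vertex v, with these lists:

- Girl g_v ranks first the boys b_w for the arcs v→w. If v = u_i, she ranks next the boy of u_{3−i}, whom we call her *challenger*. Then comes b_v, and then everyone else.
- Boy b_v ranks g_v first. The exception is that each challenger ranks first the girl he challenges, and his own partner second.

There are exactly two blocking pairs. Two disjoint cycles give two trades, which form a deterrent schedule.

Conversely, take a deterrent schedule. A challenged girl never holds her challenger: before that moment she would hold only worse boys, and from then on he would be in her past. So b_w can only be taken by a girl g_v with v→w.

If w is a subdivision vertex, there is only one such girl. Otherwise every such girl belongs to a subdivision vertex, has b_w as her first choice, and never gives him up. In either case b_w moves at most once.

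Hence each girl trades at most once, and the trades are unions of vertex-disjoint cycles of the digraph. Both challenged girls must trade. They cannot be in the same trade, since each would then have her challenger in her past. This gives the two disjoint cycles.

Finally, suppose that all blocking pairs contain the boy c. Then μ is enforceable iff there is a matching N such that N(c) = μ(c), every girl weakly prefers N to μ, and N(g) >_g c for every girl g coveted by c. Such an N was constructed in the second half of the proof of Theorem 2.4. Conversely, given N, the schedule μ, N is deterrent. Finding N is a bipartite matching problem. ∎

## 6. CONCLUSION AND FURTHER RESEARCH

We have shown the following for the boys' game in a balanced market with truthful girls:

- The pure equilibrium outcomes are exactly the matchings with a deterrent schedule, and recognizing them is NP-complete.
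- When the girls' lists are uniformly random and no girl is too popular, whp every admissible matching within the boys' top √n / ln⁵ n choices is an equilibrium outcome.
- In uniform markets this fails above √n, but whp there are equilibria in which almost all ranks have order n.

These results concern Nash equilibrium under complete information. The threats bind because lists are submitted in advance. We do not claim that they would be credible in a step-by-step game, and truthful play remains a dominant strategy. The probabilistic statements are asymptotic, and the logarithmic factors have not been optimized.

Several questions remain open:

- Does Theorem 3.1 hold for every k = o(√n)? A factor ln⁵ n separates it from Theorem 4.3.
- Which of these outcomes survive in random markets if threats must be subgame perfect in the dynamic game of [4]?
- What replaces the folk theorem when girls have several slots, or when the boys largely agree on who the best girls are?
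- How hard is it, in an arbitrary market, to find the best partner that a given boy has in any equilibrium?
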